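\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\begin{document}

\title{On the Approximation of Entropy in the FastICA Algorithm\\ without a Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

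\begin{abstract}
  The contrast function of fastICA is derived by linearising a maximum
  entropy density around the Gaussian. Issoglio, Smith and Voss proved that
  the error is of second order in the moment vector, provided that the
  constraint functions grow at most quadratically. We remove this
  restriction. For arbitrary square integrable constraint functions, the
  linearisation is correct to first order once the moment vector is projected
  onto an explicit convex cone. Under a fourth moment condition we give
  non-asymptotic upper and lower bounds for the error, and show that the order
  of each is attained. We characterise when the second order bound holds with
  Gaussian weights, and we find the exact order of the error for polynomial
  constraints of several degrees. In particular this settles the case of
  skewness and kurtosis, which the earlier theorem does not cover.
\end{abstract}

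\section{Introduction}\label{secIntro}

Independent component analysis and projection pursuit look for projections of
multivariate data which are as far from Gaussian as possible. A natural measure
of this distance is negentropy. It depends on the whole density of the
projection and is costly to estimate, so in practice it is replaced by a
function of a few moments \citep{jones1987,comon1994}.

The best known method of this kind is fastICA \citep{hyvarinen2000}. Its
contrast function was derived by \citet{hyvarinen1998} as follows. The density
$f$ of a standardised projection is summarised by a vector $c=\int fK$, where
$K=(K_1,\dots,K_I)$ consists of functions which are orthonormal, and orthogonal
to all quadratics, under the Gaussian density $\varphi$. Then $f$ is replaced by
the density $f_0$ of maximum entropy given $c$, and $f_0$ is replaced by
$\hat f_0=\varphi\,(1+c\cdot K)$. This leads to the contrast $\norm{c}^2/2$.

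\citet{issoglio2021} showed that the first replacement can hide obvious
structure in the data; see also \citet{jha2026}. Their main theorem
(Theorem~4.7 in the arXiv version) justifies the second replacement. It states
that, if the $K_i$ grow at most quadratically, then
\begin{equation}\label{eqISV}
  \sup_{x\in\R}e^{\delta x^2}\abs{f_0(x)-\hat f_0(x)}=\Oh(\norm{c}^2)
  \quad\text{as }c\to0,\text{ for all }\delta<1/2 .
\end{equation}
To our knowledge this is the strongest result available for this step. As those
authors point out, the growth condition excludes the classical choice of
skewness and kurtosis.

A simple example shows that the statement has to change if the condition is
dropped. Let $K$ be the normalised fourth Hermite polynomial and let $c>0$. Any
positive excess kurtosis can be produced by a tiny mass far out in the tails,
at an arbitrarily small cost in entropy. Entropy maximising sequences therefore
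converge to $f_0=\varphi$, and $f_0-\hat f_0$ is of first order in $c$.

We show that the correct approximation for general $K$ is
\[
  \tilde f_0=\varphi\,(1+\Pi c\cdot K),
\]
where $\Pi$ is the Euclidean projection onto the closed cone $C$ generated by
the convex set $B=\{b:\int e^{b\cdot K}\varphi\le2\}$. Under quadratic growth
$\Pi$ is the identity. Our main results are as follows.
\begin{enumerate}
\item For every $K$ we have $\int\abs{f_0-\tilde f_0}=o(\norm c)$. If $K$ has a
  fourth moment, the largest error over $\norm c\le r$ lies between
  $\omega(r)$ and $\sqrt{r\omega(r)}$, up to explicit constants and terms of
  order $r^2$. Here $\omega$ measures the gap between $B$ and $C$. The lower
  bound is the true order when $C$ is a half-space (Theorem~\ref{thmMain}), and
  the upper bound is attained in an example (Proposition~\ref{propWedge}).
\item Among functions of growth $e^{o(x^2)}$, the bound \eqref{eqISV} holds with
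  $\tilde f_0$ in place of $\hat f_0$ if and only if a one-sided growth
  condition holds on $C$ (Theorem~\ref{thmGauss}). This contains \eqref{eqISV}.
  For $I=1$, the case used by the standard algorithm, the one-sided condition is
  automatic under mild smoothness.
\item For polynomial $K$, let $m$ be the largest even degree in the span of the
  $K_i$, and let $l$ be the next lower degree. The error is of exact order
  $r^{\min\{2,(m-2)/(l-2)\}}$, both in $L^1$ and uniformly with weight
  $(1+\abs x)^3$ (Theorem~\ref{thmPoly}). For skewness and kurtosis the order is
  $r^2$, and the cubic weight is the best possible
  (Proposition~\ref{propCumulants}).
\end{enumerate}
We also show that the smallest negentropy compatible with $c$ is
$\norm{\Pi c}^2/2$ to leading order, with two-sided bounds on the remainder
(Proposition~\ref{propNegentropy}).

Several ingredients are known. The limit of entropy maximising sequences is the
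generalised information projection of \citet{topsoe1979} and
\citet{csiszar1984}. Non-attainment of the maximum is discussed in
\citet[Section~12.3]{cover2006}. It has been studied in kinetic theory by
\citet{junk1998} and \citet{hauck2008}, and the picture of a small peak escaping
to infinity comes from that literature. For a single even Hermite moment $c$,
\citet{harremoes2005} and \citet{harremoes2011} prove that negentropy is at least
$c^2/2$ when $c$ is small and negative, so the role of the sign is already
visible there. \citet{chavez2016} expand near-Gaussian polynomial exponential
densities in powers of their coefficients. Projections onto a tangent cone are
familiar from likelihood theory at a boundary point \citep{chernoff1954}, and
our first order argument follows that pattern. The rates need more, because
$f_0$ may lie at or very near the edge of the exponential family, where Taylor
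expansion is not available. Our tool for this is Lemma~\ref{lemKey}.

Section~\ref{secEntropy} recalls entropy and negentropy.
Section~\ref{secFastIca} describes the fastICA approximations and their
corrected form. Section~\ref{secProofs} contains the main results and their
proofs, Section~\ref{secExamples} treats two examples, and
Section~\ref{secConclusions} concludes.

\section{Entropy and Negentropy}\label{secEntropy}

The entropy of a density $f$ on $\R$ is $H[f]=-\int f\log f$, and its relative
entropy with respect to a density $g$ is $D(f\,\|\,g)=\int f\log(f/g)$. We call
$f$ standardised if it has mean $0$ and variance $1$. The negentropy of such a
density is
\[
  J[f]:=H[\varphi]-H[f]=D(f\,\|\,\varphi)\in[0,\infty],
\]
so maximising entropy is the same as minimising $J$.

Throughout, $\Ex g=\int g\varphi$ and $\norm g_p=(\Ex\abs g^p)^{1/p}$. A norm
without a subscript is Euclidean. We write $\rho(y)=e^y-1-y\ge0$. By Taylor's
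theorem, for all $y\in\R$,
\begin{equation}\label{eqRho}
  \rho(y)\le\frac{y^2}{2}\max(1,e^y),\qquad
  \frac{y^2}{2}+\frac{y^3}{6}\le\rho(y)\le\frac{y^2}{2}+\frac{\abs y^3}{6}\max(1,e^y).
\end{equation}

\section{The fastICA Approximations}\label{secFastIca}

The method starts from functions $G_1,\dots,G_I$ and orthonormalises them against
$1,x,x^2$ and each other. The following is our only standing assumption.

\begin{assumption}\label{asK}
  The measurable functions $K_1,\dots,K_I\colon\R\to\R$ are such that the
  components of
  \[
    T(x):=\bigl(1,\;x,\;(x^2-1)/\sqrt2,\;K_1(x),\dots,K_I(x)\bigr)
  \]
  are orthonormal in $L^2(\varphi)$.
\end{assumption}

We identify $b\in\R^I$ with $(0,0,0,b)\in\R^{I+3}$, so that $b\cdot T=b\cdot K$.
Let $\F(c)$ be the set of standardised densities $f$ with $\int f\norm K<\infty$
and $\int fK=c$. At the population level, the derivation of the fastICA contrast
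has three steps.
\begin{enumerate}
\item Replace $f$ by the maximum entropy density $f_0$ for $\F(c)$, and $J[f]$ by
  the lower bound $J_0(c):=\inf\{J[g]:g\in\F(c)\}$.
\item Approximate $f_0$ by $\hat f_0=\varphi\,(1+c\cdot K)$.
\item Approximate the negentropy by $\norm c^2/2$.
\end{enumerate}

To state the corrected steps, let
\[
  B:=\{b\in\R^I:\Ex e^{b\cdot K}\le2\},\qquad
  C_0:=\bigcup_{t>0}tB,\qquad C:=\overline{C_0}.
\]
The set $B$ is convex, contains $0$, and is closed by Fatou's lemma. By Jensen's
inequality, $b\in C_0$ if and only if $\Ex e^{tb\cdot K}<\infty$ for some $t>0$.
Let $\Pi$ be the projection onto the closed convex cone $C$. We use
\[
  \tilde f_0:=\varphi\,(1+\Pi c\cdot K)\quad\text{in Step 2},\qquad
  \tfrac12\norm{\Pi c}^2\quad\text{in Step 3}.
\]
The errors will be expressed through
\[
  \omega(r):=\max\{\dist(b,B):b\in C,\ \norm b\le r\}\le r .
\]
As $r\downarrow0$ the sets $B/r$ increase to a dense subset of $C$, so
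$\omega(r)=o(r)$ by Dini's theorem. We also need the constants
\[
  \iota:=\min_{\norm\xi=1}\norm{\xi\cdot T}_1>0,\qquad
  \mu:=\sup_{\norm\xi=1}\norm{\xi\cdot T}_4\le\infty,\qquad
  r_0:=\frac1{40\mu^2}.
\]
H\"older's inequality gives $\iota\ge\mu^{-2}$. The third component of $T$ gives
$\mu^4\ge15$, so $\mu^3>7$ and $r_0<1/128$.

Finally, let $q=\xi\cdot T$, where only the first three coordinates of $\xi$ may
be non-zero. Then
$\abs{q(x)}\le\norm\xi\sqrt{(3+x^4)/2}\le\norm\xi(5+3x^2)/4$, and hence
\begin{equation}\label{eqQuadratic}
  \Ex e^{\abs q}\le e^{5/16}(5/8)^{-1/2}<2\qquad\text{if }\norm\xi\le1/4 .
\end{equation}

\section{Accuracy of the Approximations}\label{secProofs}

We treat the three steps in order. The letters $M$ and $k$ denote large and small
positive constants which depend only on $K$ (and on $\delta$, where it appears)
and may change from line to line.

\subsection{Step 1.}

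Entropy need not attain its supremum on $\F(c)$, so we must first say what $f_0$
is. The next result is a form of the classical duality for the generalised
information projection \citep{topsoe1979,csiszar1984}. We include a proof in the
form that we need. Put
\[
  \Phi(\eta):=\Ex\rho(\eta\cdot T)\in[0,\infty],\qquad\eta\in\R^{I+3}.
\]
This function is lower semicontinuous, and strictly convex where it is finite.

\begin{proposition}\label{propDual}
  Let $\norm c<\iota$. Then $\eta\mapsto\eta\cdot c-\Phi(\eta)$ has a unique
  maximiser $\theta=\theta(c)$, and the maximum is $J_0(c)$. The function
  $f_0:=\varphi e^{\theta\cdot T}$ is a density, and
  \begin{equation}\label{eqPythagoras}
    J[f]=J_0(c)+D(f\,\|\,f_0)\qquad\text{for all }f\in\F(c).
  \end{equation}
\end{proposition}

\begin{proof}
  For $z\in\R^{I+3}$, let $V(z)$ be the infimum of $\Ex[g\log g-g+1]$ over all
  $g\ge0$ with $\Ex[g\norm T]<\infty$ and $\Ex[(g-1)T]=z$. Then $V$ is convex
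  and non-negative, and $V(c)=J_0(c)$.

  If $z$ is not an interior point of the convex set $\{V<\infty\}$, there is a
  unit vector $\xi$ with $\xi\cdot z'\le\xi\cdot z$ for all $z'$ in this set.
  The choice $g=1+\sgn(\xi\cdot T)$ gives such a $z'$ with
  $\xi\cdot z'=\Ex\abs{\xi\cdot T}$, so $\norm z\ge\iota$. Hence $c$ is an
  interior point and $V$ has a subgradient there. Equivalently,
  $V(c)=\max_\eta\{\eta\cdot c-V^*(\eta)\}$, where $V^*$ is the convex conjugate
  \citep[Theorems 23.4 and 23.5]{rockafellar1970}.

  With $v=\eta\cdot T$ we have $V^*(\eta)=\sup_g\Ex[(g-1)v-g\log g+g-1]$. The
  integrand is at most $\rho(v)$, with equality for $g=e^v$. Taking $g=e^v$ on
  $\{\norm T\le R\}$ and $g=1$ elsewhere, and letting $R\to\infty$, gives
  $V^*=\Phi$. The maximiser is unique by strict convexity.

  Optimality in the first coordinate $\theta_1$ gives $\Ex e^{\theta\cdot T}=1$,
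  and so $\Phi(\theta)=-\theta_1$. For $f\in\F(c)$ it follows that
  $\int f\log(f_0/\varphi)=\theta_1+\theta\cdot c=J_0(c)$, which gives
  \eqref{eqPythagoras}.
\end{proof}

By \eqref{eqPythagoras}, every entropy maximising sequence in $\F(c)$ converges
to $f_0$ in relative entropy, and if a maximiser exists then it is $f_0$. If
$\theta$ is an interior point of $\{\Phi<\infty\}$, then $\nabla\Phi(\theta)=c$,
which says that $f_0\in\F(c)$. By Lemma~\ref{lemSize} below, this is the case for
small $c$ under quadratic growth. So in that setting our $f_0$ is the density
in~\eqref{eqISV}.

\subsection{Step 2.}

We first prove two lemmas, then determine the behaviour of $\theta$ for small
$c$, and then deduce the three theorems. Let $a=a(c)\in\R^I$ consist of the last
$I$ coordinates of $\theta$, and write
\[
  u:=\theta\cdot T=q+a\cdot K,\qquad \Delta:=\norm{\theta-\Pi c},
\]
where $q$ is a quadratic.

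\begin{lemma}\label{lemSize}
  For all sufficiently small $c$, and for all $\norm c\le r_0$ if $\mu<\infty$,
  \[
    \norm\theta\le3\norm c,\qquad \Ex\rho(u)\le3\norm c^2,\qquad a\in2B .
  \]
\end{lemma}

\begin{proof}
  By Fatou's lemma,
  \begin{equation}\label{eqFatou}
    \liminf_n t_n^{-2}\Phi(t_n\xi_n)\ge\tfrac12\norm\xi^2
    \qquad\text{if }0<t_n\to0\text{ and }\xi_n\to\xi .
  \end{equation}
  So $\Phi(\eta)>\norm\eta^2/3$ for all small $\eta\ne0$. If $\mu<\infty$, this
  holds for $0<\norm\eta<\mu^{-2}$, because \eqref{eqRho} and
  $\Ex\abs v^3\le\norm v_2\norm v_4^2$ give
  \begin{equation}\label{eqPhiLower}
    \Phi(\eta)\ge\tfrac12\norm\eta^2-\tfrac16\mu^2\norm\eta^3 .
  \end{equation}
  Comparison with $\eta=0$ gives $\Phi(\theta)\le\norm\theta\norm c$. In
  particular $\theta=0$ if $c=0$. By convexity,
  $\Phi(\eta)\le\norm\eta\norm c$ on the whole segment from $0$ to $\theta$. For
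  $c\ne0$ this segment therefore contains no point of norm $3\norm c$. The first
  two claims follow. For the third, the Cauchy--Schwarz inequality and
  \eqref{eqQuadratic} give
  $\Ex e^{a\cdot K/2}\le(\Ex e^u\,\Ex e^{-q})^{1/2}\le2$.
\end{proof}

The next lemma replaces the implicit function theorem used by
\citet{issoglio2021}. It says that $\theta$ nearly satisfies the variational
inequality of a Euclidean projection of $c$. No bound on the tails of $f_0$ is
required, since $e^u$ only has to be estimated where it lies below the
comparison function.

\begin{lemma}\label{lemKey}
  Let $\norm c<\iota$, let $\Phi(\eta)<\infty$, and put
  $v=(\eta-\theta)\cdot T$. Then
  \begin{equation}\label{eqFirstOrder}
    (c-\theta)\cdot(\eta-\theta)\le\Ex[v\rho(u)].
  \end{equation}
  If moreover $\mu<\infty$, $\norm c\le r_0$ and $\Ex e^{4\eta\cdot T}\le2$, then
  \begin{equation}\label{eqKey}
    (c-\theta)\cdot(\eta-\theta)\le6\mu^3\norm c^2\norm{\eta-\theta}.
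  \end{equation}
\end{lemma}

\begin{proof}
  For $0<t\le1$, optimality of $\theta$ gives
  \[
    c\cdot(\eta-\theta)\le\Ex\,\frac{\rho(u+tv)-\rho(u)}{t}.
  \]
  The quotient is integrable for $t=1$, and as $t\downarrow0$ it decreases to
  $v(e^u-1)=vu+v\rho(u)$. Monotone convergence and
  $\Ex[vu]=(\eta-\theta)\cdot\theta$ give \eqref{eqFirstOrder}.

  Where $v\le0$ we have $v\rho(u)\le0$. Where $v>0$ we have $u<\eta\cdot T$. So
  by \eqref{eqRho}, $v\rho(u)\le\frac12\abs vu^2\max(1,e^{\eta\cdot T})$
  everywhere. Since $\norm{\max(1,e^{\eta\cdot T})}_4\le3^{1/4}<4/3$, H\"older's
  inequality gives
  \[
    \Ex[v\rho(u)]\le\tfrac23\norm v_4\norm u_4^2
    \le\tfrac23\mu^3\norm{\eta-\theta}\norm\theta^2 .
  \]
  Now use $\norm\theta\le3\norm c$.
\end{proof}

We say that $C$ is a \emph{half-space} if $C=\{b\in L:b\cdot w\le0\}$ for a
linear subspace $L\subseteq\R^I$ and a unit vector $w\in L$.

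\begin{proposition}\label{propTheta}\leavevmode
  \begin{enumerate}
  \item[(i)] As $c\to0$, we have $\Delta=o(\norm c)$ and
    $J_0(c)=\frac12\norm{\Pi c}^2+o(\norm c^2)$.
  \item[(ii)] If $\mu<\infty$ and $\norm c\le r\le r_0$, then
    $\dist(\Pi c,2B)\le\Delta\le6\mu^3r^2+2\sqrt{r\,\omega(4r)}$.
  \item[(iii)] If in addition $C$ is a half-space, then
    $\Delta\le78\mu^3r^2+\omega(32r)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Put $\bar C=\R^3\times C$. By Lemma~\ref{lemSize}, $\theta\in\bar C$.

  \textbf{Part (i).} Let $c_n\to0$ with $t_n=\norm{c_n}>0$. It suffices to prove
  both claims along a subsequence. By Lemma~\ref{lemSize} we may assume that
  $c_n/t_n\to z$ and $\theta(c_n)/t_n\to\xi\in\bar C$. By \eqref{eqFatou},
  \[
    \limsup_n t_n^{-2}J_0(c_n)\le\xi\cdot z-\tfrac12\norm\xi^2 .
  \]
  Let $b\in C_0$ and $v=b\cdot K$, and choose $s>0$ with $\Ex e^{sv}<\infty$.
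  For $0<t\le s$ we have $\rho(tv)/t^2\le v^2/2+\rho(sv)/s^2$: use \eqref{eqRho}
  where $v\le0$, and the power series of $\rho$ where $v>0$. By dominated
  convergence, $\Phi(tb)/t^2\to\norm b^2/2$. Using $\eta=t_nb$ in
  Proposition~\ref{propDual}, we obtain
  \[
    \liminf_n t_n^{-2}J_0(c_n)\ge\sup_{b\in C_0}\bigl(b\cdot z-\tfrac12\norm b^2\bigr)
    =\tfrac12\norm{\Pi z}^2 .
  \]
  On $\bar C$, the function $\xi\mapsto\xi\cdot z-\norm\xi^2/2$ has maximum
  $\norm{\Pi z}^2/2$, attained only at $\Pi z$. Hence $\xi=\Pi z$ and
  $t_n^{-2}J_0(c_n)\to\norm{\Pi z}^2/2$. Since $\Pi c_n/t_n\to\Pi z$, both claims
  follow.

  \textbf{Part (ii).} The lower bound holds because $a\in2B$. For the upper
  bound we adapt the usual estimate for the dependence of a projection on the
  convex set \citep{moreau1977}. Put $\sigma=6\mu^3r^2$ and $p=\Pi c$. Then
  $\norm{c-p}\le r$ and $(c-p)\cdot(p-\theta)\ge0$. Let $\eta$ be the point of
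  $B/4$ nearest to $p$, and let $d=\norm{\eta-p}\le\omega(4r)/4\le r$. By
  \eqref{eqKey},
  \begin{align*}
    \sigma\norm{\eta-\theta}
    &\ge(c-p)\cdot(\eta-p)+(c-p)\cdot(p-\theta)
      +(p-\eta)\cdot(\eta-\theta)+\norm{\eta-\theta}^2\\
    &\ge-rd-d\norm{\eta-\theta}+\norm{\eta-\theta}^2 .
  \end{align*}
  Thus $\norm{\eta-\theta}\le\sigma+d+\sqrt{rd}$, and
  $\Delta\le\sigma+3\sqrt{rd}$.

  \textbf{Part (iii).} Let $\nu$ be the orthogonal projection of $c-\theta$ onto
  $\R^3\times L$, and put $\varepsilon=\omega(32r)/8$. Then $\norm\nu\le4r$ and
  $\varepsilon\le4r$. If $\bar\Pi$ is the projection onto $\bar C$, then
  $\Pi c=\bar\Pi(\theta+\nu)$.

  Let $\xi\in\bar C$ with $\norm\xi\le4r\le1/32$. Replace its last $I$
  coordinates by the nearest point of $B/8$. This gives $\eta\in\bar C$ with
  $\norm{\eta-\xi}\le\varepsilon$. By the Cauchy--Schwarz inequality and
  \eqref{eqQuadratic}, $\Ex e^{4\eta\cdot T}\le2$. So \eqref{eqKey} gives
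  $\nu\cdot(\eta-\theta)\le\sigma\norm{\eta-\theta}$, and therefore
  \begin{equation}\label{eqTest}
    \nu\cdot(\xi-\theta)\le\sigma\norm{\xi-\theta}+(\sigma+\norm\nu)\varepsilon .
  \end{equation}
  Write $\nu=\nu'+sw$ with $s=\max(\nu\cdot w,0)$. Then $\nu'\in\bar C$ and
  $\nu\cdot\nu'=\norm{\nu'}^2$. If $\nu'\ne0$, take
  $\xi=\theta+r\nu'/\norm{\nu'}$ in \eqref{eqTest}. In all cases we get
  \[
    \norm{\nu'}\le5\sigma+4\varepsilon .
  \]
  Let $\beta=-\theta\cdot w\ge0$. We distinguish two cases.

  Suppose that $\beta\le2\varepsilon$. The point $\theta+(\beta+s)w$ is within
  $\norm{\nu'}+\beta$ of $\theta+\nu$, and $\bar\Pi$ maps it to
  $\theta+\beta w$. As $\bar\Pi$ is $1$-Lipschitz,
  $\Delta\le\norm{\nu'}+2\beta\le5\sigma+8\varepsilon$.

  Suppose that $\beta>2\varepsilon$. If $s>0$, take $\xi=\theta+\beta w$ in
  \eqref{eqTest}, noting that $\norm\xi\le\norm\theta$. Division by $\beta$ gives
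  $s\le\sigma+(\sigma+s+\norm{\nu'})/2$. So $s\le3\sigma+\norm{\nu'}$, which is
  also true if $s=0$. Since $\bar\Pi\theta=\theta$, we get
  $\Delta\le\norm\nu\le3\sigma+2\norm{\nu'}\le13\sigma+8\varepsilon$.
\end{proof}

We can now state the main result, which concerns the error
\[
  \Err(r):=\sup_{\norm c\le r}\int_\R\abs{f_0(x)-\tilde f_0(x)}\di x .
\]

\begin{theorem}\label{thmMain}
  Under Assumption~\ref{asK} alone, $\Err(r)=o(r)$ as $r\to0$. If
  $\Ex\norm K^4<\infty$, then for all $0<r\le r_0$,
  \begin{equation}\label{eqMain}
    2\mu^{-2}\omega(r/2)-3r^2\le\Err(r)\le7\mu^3r^2+2\sqrt{r\,\omega(4r)} .
  \end{equation}
  If in addition $C$ is a half-space, then
  \begin{equation}\label{eqMainHalf}
    \Err(r)\le80\mu^3r^2+\omega(32r).
  \end{equation}
\end{theorem}

\begin{proof}
  We have the identity
  \begin{equation}\label{eqSplit}
    f_0-\tilde f_0=\varphi\,(\theta-\Pi c)\cdot T+\varphi\,\rho(u).
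  \end{equation}
  By Lemma~\ref{lemSize} it implies
  \begin{equation}\label{eqSandwich}
    \iota\Delta-3\norm c^2\le\int\abs{f_0-\tilde f_0}\le\Delta+3\norm c^2 .
  \end{equation}
  All claims now follow from Proposition~\ref{propTheta}. For the lower bound we
  use that $\iota\ge\mu^{-2}$ and that the maximum of $\dist(\Pi c,2B)$ over
  $\norm c\le r$ is $2\omega(r/2)$.
\end{proof}

The number $I$ of constraints enters these bounds only through $\mu$ and
$\omega$. We turn next to the norm used in \eqref{eqISV}. For
$e^{\delta x^2}\hat f_0$ to be bounded for every $c$ and every $\delta<1/2$, one
needs
\begin{equation}\label{eqTame}
  \sup_{x\in\R}e^{-\varepsilon x^2}\norm{K(x)}<\infty\qquad\text{for all }\varepsilon>0,
\end{equation}
so this is the natural class of functions for that norm.

\begin{theorem}\label{thmGauss}
  Suppose that \eqref{eqTame} holds. Then the following are equivalent.
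  \begin{enumerate}
  \item[(a)] There is an $M$ with $b\cdot K(x)\le M\norm b(1+x^2)$ for all
    $b\in C$ and $x\in\R$.
  \item[(b)] For all $\delta<1/2$, we have
    $\sup_xe^{\delta x^2}\abs{f_0(x)-\tilde f_0(x)}=\Oh(\norm c^2)$ as $c\to0$.
  \item[(c)] For some $\delta>0$, we have
    $\sup_xe^{\delta x^2}\abs{f_0(x)-\tilde f_0(x)}=\Oh(1)$ as $c\to0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Note that $\mu<\infty$. Assume (a). Then $B$ contains all small vectors of
  $C$, so $\omega$ vanishes near $0$, and $\Delta=\Oh(\norm c^2)$ by
  Proposition~\ref{propTheta}(ii). As $a\in C$, we also have
  $u\le M\norm c(1+x^2)$. By \eqref{eqSplit} and \eqref{eqRho},
  \[
    \abs{f_0-\tilde f_0}\le M\norm c^2\,\norm T^2e^{M\norm c(1+x^2)}\varphi .
  \]
  Together with \eqref{eqTame} this gives (b). Clearly (b) implies (c).

  Assume (c), where we may take $\delta<1/2$. Then there is an $r_1>0$ such that
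  \begin{equation}\label{eqDominate}
    e^{u(x)}\le Me^{(1/2-\delta)x^2}\qquad\text{for all }x\text{ and all }\norm c\le r_1 .
  \end{equation}
  In particular $a(c)\cdot K\le M(1+x^2)$ for these $c$. By homogeneity, (a)
  follows once we show that every small vector of $C$ equals $a(c)$ for some
  $\norm c\le r_1$.

  The map $c\mapsto\theta(c)$ is continuous. Indeed it is bounded, and by lower
  semicontinuity of $\Phi$, any limit point of $\theta(c_n)$ as $c_n\to c$ is a
  maximiser for $c$. Let $N(c)=\Ex[K\rho(u)]$. By \eqref{eqRho}, \eqref{eqTame},
  \eqref{eqDominate} and dominated convergence, $N$ is continuous and
  $N(c)=\Oh(\norm c^2)$.

  Put $n=c-a-N(c)$. For $b\in B$ and small $t>0$, H\"older's inequality and
  \eqref{eqDominate} give
  $\Ex e^{u+tb\cdot K}\le2^t(\Ex e^{u/(1-t)})^{1-t}<\infty$. So
  \eqref{eqFirstOrder} with $\eta=\theta+tb$ gives $n\cdot b\le0$, and this
  extends to all $b\in C$. By \eqref{eqQuadratic} we may also take
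  $\eta=\theta-a$, which gives $n\cdot a\ge0$. Hence $n\cdot(b-a)\le0$ for all
  $b\in C$. Since $a\in C$, this means that
  \[
    a(c)=\Pi\bigl(c-N(c)\bigr).
  \]
  Decrease $r_1$ so that $\norm{N(c)}\le r_1/2$ for $\norm c\le r_1$, and let
  $b\in C$ with $\norm b\le r_1/2$. By Brouwer's theorem the map
  $c\mapsto b+N(c)$ has a fixed point in the ball $\norm c\le r_1$. At this
  point $a(c)=\Pi b=b$.
\end{proof}

\begin{remark}\label{remOne}
  Under quadratic growth we have $C=\R^I$ and (a) holds, so
  Theorem~\ref{thmGauss} contains \eqref{eqISV}. Condition (a) also holds
  whenever $I=1$, the function $K$ is continuously differentiable, and both $K$
  and $K'$ satisfy \eqref{eqTame}. Indeed, in one dimension $C=C_0$. If
  $\Ex e^{bK}<\infty$, then $bK\ge bK(x)-1$ and $\varphi\ge ke^{-x^2}$ on an
  interval of length $ke^{-x^2}$ starting at $x$, with $k$ independent of $x$.
  So $bK(x)-2x^2$ is bounded above.
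\end{remark}

These theorems also tell us exactly when the projection can be omitted.

\begin{corollary}\label{corNecessary}
  We have $\int\abs{f_0-\hat f_0}=o(\norm c)$ if and only if
  $\Ex e^{t\norm K}<\infty$ for some $t>0$. Under \eqref{eqTame}, the bound
  \eqref{eqISV} holds if and only if $\norm{K(x)}\le M(1+x^2)$ for some $M$.
\end{corollary}

\begin{proof}
  We have $\int\abs{\hat f_0-\tilde f_0}\ge\iota\norm{c-\Pi c}$, and the right
  side is positively homogeneous. By Theorem~\ref{thmMain}, the first property is
  therefore equivalent to $C=\R^I$. A dense convex subset of $\R^I$ is all of
  $\R^I$, so this is equivalent to $C_0=\R^I$. By H\"older's inequality, that is
  the stated integrability. If \eqref{eqISV} holds, then $C=\R^I$ by the first
  part, and Theorem~\ref{thmGauss}(a) gives quadratic growth. The converse is in
  Remark~\ref{remOne}.
\end{proof}

Now suppose that the $K_i$ are polynomials. Each $b\cdot K$ with $b\ne0$ has
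degree at least $3$. Let $m$ be the largest even number among these degrees, and
let $l$ be the largest of the degrees below $m$. If $m$ does not exist, then
$C=\{0\}$. If $m$ exists but $l$ does not, then $C$ is a ray on which $b\cdot K$
is bounded above. In both cases Theorem~\ref{thmGauss}(b) holds. The next theorem
covers all other cases.

\begin{theorem}\label{thmPoly}
  Let the $K_i$ be polynomials for which $m$ and $l$ exist, and put
  $\gamma=(m-2)/(l-2)>1$. Then, as $r\to0$, we have $\omega(r)\asymp r^\gamma$ and
  \[
    \Err(r)\asymp\sup_{\norm c\le r}\,\sup_{x\in\R}\,(1+\abs x)^3\abs{f_0(x)-\tilde f_0(x)}
    \asymp r^{\min\{2,\gamma\}} .
  \]
  With a weight $e^{\delta x^2}$, $\delta>0$, the error is unbounded as $c\to0$.
\end{theorem}

\begin{proof}
  We use three elementary facts. The first two follow by direct integration:
  \begin{align}
    &b\cdot K\le(1+x^2)/8\text{ on }\R\quad\Longrightarrow\quad b\in B,\label{eqIn}\\
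    &b\cdot K\ge x^2\text{ on }[X,X+1]\text{ for some }X\ge2
      \quad\Longrightarrow\quad b\notin B.\label{eqOut}
  \end{align}
  The third is that, for $\alpha,\beta>0$ and $y\ge0$,
  \begin{equation}\label{eqTwoTerm}
    \alpha y^l-\beta y^m\le(\alpha^\gamma/\beta)^{1/(\gamma-1)}y^2 .
  \end{equation}
  It holds because the left side is positive only if
  $y^{l-2}<(\alpha/\beta)^{1/(\gamma-1)}$.

  \textbf{The cone.} Let $L$ and $L'$ be the spaces of all $b$ for which
  $b\cdot K$ has degree at most $m$ and at most $l$, respectively. Then $L'$ is
  a hyperplane in $L$. Let $w\in L$ be the unit normal to $L'$ for which
  $P=w\cdot K$ has positive leading coefficient. If $b\notin L$, then
  $b\cdot K$ has odd degree, so $b\notin C_0$. For $b\in L$, we have $b\in C_0$
  if $b\cdot w<0$ and $b\notin C_0$ if $b\cdot w>0$. So $C$ is the half-space
  $\{b\in L:b\cdot w\le0\}$. Since $P\ge k\abs x^m-M$,
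  \begin{equation}\label{eqPolyBound}
    b\cdot K(x)\le M\norm b(1+\abs x^l)-k\abs{b\cdot w}\abs x^m\qquad(b\in C).
  \end{equation}
  Fix a unit vector $w'\in L'$ such that $w'\cdot K$ has degree $l$ and positive
  leading coefficient. It lies in $C$ and violates condition (a) of
  Theorem~\ref{thmGauss}. This proves the last claim.

  \textbf{The order of $\omega$.} Let $b\in C$ with $\norm b\le r$. If
  $\Lambda$ is a large constant and $r$ is small, then \eqref{eqPolyBound},
  \eqref{eqTwoTerm} and \eqref{eqIn} show that $b-\Lambda r^\gamma w\in B$. So
  $\omega(r)\le\Lambda r^\gamma$.

  Conversely, let $b\in L$ with $\norm{b-rw'}\le\lambda r^\gamma$, and put
  $X=(A/r)^{1/(l-2)}$. For small $r$ and $x\in[X,X+1]$,
  \[
    x^{-2}\,b\cdot K(x)\ge krX^{l-2}-M\lambda r^\gamma X^{m-2}=kA-M\lambda A^\gamma .
  \]
  This is at least $1$ if we choose the constant $A$ large and then $\lambda$
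  small. By \eqref{eqOut}, $b\notin B$. As $B\subseteq L$, we get
  $\omega(r)\ge\lambda r^\gamma$.

  \textbf{The order of $\Err$.} The upper bound follows from \eqref{eqMainHalf}.
  For $\gamma<2$, the lower bound follows from \eqref{eqMain}. It remains to
  show that $\Err(r)\ge kr^2$. Take $c=-rw\in C$, so that $\theta=c+o(r)$. Then,
  uniformly on $[0,1]$,
  \[
    (f_0-\tilde f_0)/\varphi=(\theta-c)\cdot T+\tfrac12r^2P^2+o(r^2).
  \]
  The polynomial $P^2$ has even degree $2m>m$, so it is not in the span of the
  components of $T$. Its distance from that span in $L^1[0,1]$ is therefore
  positive, and the bound follows.

  \textbf{The weighted error.} The lower bound follows from that for $\Err$,
  since $(1+\abs x)^{-3}$ is integrable. For the upper bound put $r=\norm c$. By
  \eqref{eqSplit} and Proposition~\ref{propTheta}(iii), it suffices to show that
  \begin{equation}\label{eqRemainder}
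    (1+\abs x)^3\varphi(x)\rho(u(x))\le Mr^2 .
  \end{equation}
  Outside $\Omega:=\{x:u(x)>1+x^2/4\}$, inequality \eqref{eqRho} gives
  \begin{equation}\label{eqCore}
    \varphi\,\rho(u)\le Mr^2\norm T^2e^{-x^2/4},
  \end{equation}
  which implies \eqref{eqRemainder} there.

  On $\Omega$ we need a moment bound. Since $P$ is bounded below,
  $\Phi(\theta-w)<\infty$. So \eqref{eqFirstOrder} with $\eta=\theta-w$ gives
  $\Ex[P\rho(u)]\le w\cdot(c-\theta)\le4r$. Together with Lemma~\ref{lemSize},
  this yields
  \begin{equation}\label{eqMoment}
    \Ex[\abs x^m\rho(u)]\le Mr .
  \end{equation}
  Fix $x\in\Omega$, and put $\beta=\abs{a\cdot w}$ and $Y=r\abs x^{l-2}$. For
  small $r$, \eqref{eqPolyBound} gives $x^2/4+k\beta\abs x^m<Mr\abs x^l$. Hence
  \begin{equation}\label{eqFar}
    Y\ge k,\qquad\beta\abs x^{m-2}\le MY,
  \end{equation}
  and in particular $\abs x\ge2$. On $[x-1,x+1]$ we therefore have
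  \[
    \abs{(\log f_0)''}\le1+M\bigl(r\abs x^{l-2}+\beta\abs x^{m-2}\bigr)\le MY=:h^{-2},
  \]
  where the last $M$ is chosen so large that $h\le1$. On $[x-h,x+h]$ the function
  $\log f_0$ lies at most $1/2$ below its tangent at $x$. By Jensen's inequality,
  the integral of $f_0$ over this interval is at least $2he^{-1/2}f_0(x)$.

  On the other hand, $f_0=\varphi\,(1+u)+\varphi\,\rho(u)$. By the decay of
  $\varphi$, \eqref{eqMoment} and \eqref{eqFar},
  \[
    \int_{x-1}^{x+1}f_0\le M\abs x^{2-l-m}+Mr\abs x^{-m}\le Mr\abs x^{-m}.
  \]
  Combining the two estimates, and using $Y\ge k$ and $m\ge l+1$, we find
  \[
    f_0(x)\le MY^{1/2}r\abs x^{-m}\le MYr\abs x^{-m}\le Mr^2\abs x^{-3}.
  \]
  Since $\varphi\,\rho(u)\le f_0$ on $\Omega$, this proves \eqref{eqRemainder}.
\end{proof}

For the constraints $x^3,x^4,\dots,x^m$ with $m=4,6,8,\dots$, the exponent is
$(m-2)/(m-3)$, that is $2,\frac43,\frac65,\dots$. Using more moments thus makes
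the worst case order of the linearisation worse.

\subsection{Step 3.}

Proposition~\ref{propTheta}(i) identifies $\norm{\Pi c}^2/2$ as the leading term
of $J_0(c)$ for every $K$. For the remainder, the upper and lower bounds have the
same form whatever the shape of $C$.

\begin{proposition}\label{propNegentropy}
  If $\Ex\norm K^4<\infty$ and $0<r\le r_0$, then
  \[
    r\,\omega(r/4)-3\mu^3r^3
    \le\sup_{\norm c\le r}\abs[\big]{J_0(c)-\tfrac12\norm{\Pi c}^2}
    \le r\,\omega(4r)+3\mu^3r^3 .
  \]
\end{proposition}

\begin{proof}
  For a closed convex set $S\subseteq\R^I$ containing $0$, let
  \[
    \psi_S(c):=\max_{b\in S}\bigl(b\cdot c-\tfrac12\norm b^2\bigr)
    =\tfrac12\norm c^2-\tfrac12\dist(c,S)^2 .
  \]
  In particular $\psi_C(c)=\norm{\Pi c}^2/2$. Let $\norm c\le r$. By
  \eqref{eqPhiLower} and Lemma~\ref{lemSize},
  \[
    J_0(c)\le a\cdot c-\tfrac12\norm a^2+\tfrac92\mu^2r^3\le\psi_{2B}(c)+3\mu^3r^3 .
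  \]
  Let $b$ be the point of $B/4$ nearest to $c$, so that $\norm b\le r$. By
  \eqref{eqRho} and H\"older's inequality,
  $\Phi(b)\le\norm b^2/2+\frac29\mu^3r^3$. Hence
  $J_0(c)\ge\psi_{B/4}(c)-\mu^3r^3$. The upper bound now follows from
  \[
    0\le\psi_C(c)-\psi_{2B}(c)\le\psi_C(c)-\psi_{B/4}(c)
    \le r\dist(\Pi c,B/4)\le r\,\omega(4r).
  \]
  For the lower bound we may assume that $d:=2\omega(r/4)>0$. Choose $b\in C$
  with $\norm b\le r/2$ and $\dist(b,2B)=d$. Let $n$ be the unit vector pointing
  from the nearest point of $2B$ to $b$, and put $c=b+rn/2$. Then
  $\dist(c,2B)=d+r/2$ and $\dist(c,C)\le r/2$. So
  $\psi_C(c)-\psi_{2B}(c)\ge rd/2=r\,\omega(r/4)$.
\end{proof}

\section{Examples}\label{secExamples}

Our first example is $G_1=x^3$, $G_2=x^4$. Here
$K_1=(x^3-3x)/\sqrt6$ and $K_2=(x^4-6x^2+3)/\sqrt{24}$. The moment vector is
$c=(\kappa_3/\sqrt6,\kappa_4/\sqrt{24})$, where $\kappa_3$ is the skewness and
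$\kappa_4$ the excess kurtosis. The cone is $\{b_2\le0\}$, so
\[
  \tilde f_0(x)=\varphi(x)\Bigl(1+\frac{\kappa_3}{6}(x^3-3x)
  +\frac{\min(\kappa_4,0)}{24}(x^4-6x^2+3)\Bigr).
\]

\begin{proposition}\label{propCumulants}
  For skewness and kurtosis, as $c\to0$,
  \begin{gather}
    \sup_{x\in\R}\,(1+\abs x)^3\abs{f_0(x)-\tilde f_0(x)}=\Oh(\norm c^2),\label{eqCubic}\\
    J_0(c)=\frac{\kappa_3^2}{12}+\frac{\min(\kappa_4,0)^2}{48}+\Oh(\norm c^3).\label{eqIndex}
  \end{gather}
  The bound \eqref{eqCubic} fails for the weight $(1+\abs x)^p$ whenever $p>3$.
\end{proposition}

\begin{proof}
  The two estimates follow from Theorem~\ref{thmPoly} and
  Proposition~\ref{propNegentropy}, with $\gamma=2$. For the last claim take
  $c=(t,t)$ with $t\downarrow0$. By Proposition~\ref{propTheta}(iii),
  $\theta=(0,0,0,t,0)+\Oh(t^2)$. Since $a_1\ne0$, integrability of $f_0$ forces
  $a_2<0$. So $\theta$ is an interior point of $\{\Phi<\infty\}$ and
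  $f_0\in\F(c)$. This gives $\Ex[K_2\rho(u)]=c_2-a_2\ge t$. By \eqref{eqCore},
  the complement of $\Omega$ contributes $\Oh(t^2)$. By \eqref{eqFar},
  $\Omega\subseteq\{\abs x\ge k/t\}$. Hence
  \begin{equation}\label{eqEscape}
    \int_{\abs x\ge k/t}x^4f_0(x)\di x\ge t/2 .
  \end{equation}

  Consider the quartic polynomials $g_t(y)=t^2\log f_0(y/t)$. Their coefficients
  are bounded, and every subsequential limit has the form
  $g(y)=-y^2/2+y^3/\sqrt6-\lambda y^4$. Since $f_0$ has integral $1$, we must
  have $g\le0$, that is $\lambda\ge1/12$. On any closed set which contains no
  zero of $g$, the ratio $g_t(y)/y^4$ is eventually bounded above by a negative
  constant. The corresponding values $x=y/t$ contribute an exponentially small
  amount to \eqref{eqEscape}. So $g$ has a zero other than $0$, which forces
  $\lambda=1/12$. Thus
  \[
    g_t(y)\to g(y)=-\tfrac12y^2\bigl(1-y/\sqrt6\bigr)^2 .
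  \]
  Since $g''(\sqrt6)=-1$, there is a short closed interval $U$ around $\sqrt6$ on
  which $g_t''\le-1/2$ for small $t$, and in whose interior $g_t$ has a maximum
  point $y_t$. Put $x_t=y_t/t$. Then $f_0(x)\le f_0(x_t)e^{-(x-x_t)^2/4}$ on
  $U/t$. The interval $U/t$ carries all but an exponentially small part of the
  integral in \eqref{eqEscape}, so $f_0(x_t)\ge kt^5$. As $\tilde f_0(x_t)$ is
  exponentially small, the error with weight $(1+\abs x)^p$ is at least of order
  $t^{5-p}$.
\end{proof}

The classical index $\kappa_3^2/12+\kappa_4^2/48$ of \citet{jones1987} comes
from expanding the density itself. Expansions of entropy in cumulants are
rigorous for normalised sums \citep{bobkov2013}. Formula \eqref{eqIndex} answers
a different question: it gives the best lower bound on negentropy which can be
deduced from the two cumulants alone. To leading order, positive kurtosis
contributes nothing to this bound, while skewness keeps its full weight for
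either sign of the kurtosis.

Theorem~\ref{thmPoly} shows that the order of the lower bound in \eqref{eqMain}
is attained. Our second example does the same for the upper bound. It also shows
that \eqref{eqMainHalf} can fail when $C$ is the intersection of two half-spaces.
Write $x_+=\max(x,0)$.

\begin{proposition}\label{propWedge}
  For $(G_1,G_2,G_3)=(x_+^5,\,x^6,\,x_+^7)$ we have $\omega(r)=\Oh(r^{5/3})$ and
  $\Err(r)\asymp r^{4/3}$.
\end{proposition}

\begin{proof}
  Define linear coordinates $(\alpha,\beta,\tau)$ of $b\in\R^3$ by
  \[
    b\cdot K=\alpha x_+^5-\beta x^6-\tau x_+^7+\text{a quadratic}.
  \]
  The coefficients of the quadratic are $\Oh(\norm b)$, and
  $C=\{\beta\ge0,\ \tau\ge0\}$. There are constants $\Lambda,\lambda>0$ such that
  the following hold for all small $b\in C$.
  \begin{enumerate}
  \item[(A)] If $\beta\ge\Lambda\abs\alpha^{4/3}$ or
    $\tau\ge\Lambda\abs\alpha^{5/3}$, then $b\in B/4$.
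  \item[(B)] If $\alpha>0$, $\beta\le\lambda\alpha^{4/3}$ and
    $\tau\le\lambda\alpha^{5/3}$, then $b\notin2B$.
  \end{enumerate}
  Statement (A) follows from \eqref{eqIn} and \eqref{eqTwoTerm}, with
  $(l,m)=(5,6)$ or $(5,7)$. For (B), put $X=(4/\alpha)^{1/3}$. On $[X,X+1]$ we
  have $x^{-2}\,b\cdot K\ge4-M\lambda-M\norm b\ge2$, so \eqref{eqOut} applies to
  $b/2$.

  By (A), increasing $\tau$ by $\Lambda\abs\alpha^{5/3}$ moves a small $b\in C$
  into $B$. So $\omega(r)=\Oh(r^{5/3})$, and $\Err(r)=\Oh(r^{4/3})$ by
  \eqref{eqMain}.

  For the lower bound, let $p$ and $\eta$ have coordinates $(t,0,0)$ and
  $(t,\Lambda t^{4/3},0)$. Define $n\in\R^3$ by $n\cdot b=-\tau(b)$, and put
  $c=p+Atn$ for a constant $A>0$. Then $\Pi c=p$, and $\eta\in B/4$ by (A). We
  have
  \[
    (c-\theta)\cdot(\eta-\theta)=At\,\tau(a)+(p-\theta)\cdot(\eta-\theta)
    \ge At\,\tau(a)-\tfrac14\norm{p-\eta}^2 .
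  \]
  For fixed $A$, \eqref{eqKey} bounds the left side above by $\Oh(t^3)$. So
  $\tau(a)\le(M/A+o(1))t^{5/3}$, with $M$ independent of $A$. Also
  $\alpha(a)=t+o(t)$ by Proposition~\ref{propTheta}(i). Fix $A$ with
  $M/A<\lambda$. Since $a\in2B$, statement (B) forces
  $\beta(a)>\lambda\alpha(a)^{4/3}$ for small $t$. But $\beta(p)=0$, so
  $\Delta\ge kt^{4/3}$. As $\norm c$ is a constant multiple of $t$, the claim
  follows from \eqref{eqSandwich}.
\end{proof}

\section{Conclusions}\label{secConclusions}

The linearisation behind fastICA extends to all square integrable constraint
functions, provided that $c$ is replaced by $\Pi c$. Under quadratic growth
nothing changes, and the information is lost in Step~1, as \citet{issoglio2021}
found. When $C\ne\R^I$ there is a second discrepancy. The usual contrast
$\norm c^2/2$ then exceeds the maximum entropy bound by $\dist(c,C)^2/2$ to
leading order, so it rewards changes in the moments which can be made at almost
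no cost in entropy.

Our results concern population moments near the Gaussian, and they leave two
questions open. When condition (a) of Theorem~\ref{thmGauss} fails, we have
pointwise bounds only for polynomials. \emph{What is the best weight for a
general $K$?} For projections onto two or more dimensions, polynomial constraints
lead to cones of non-positive forms, which are not half-spaces. \emph{What is the
order of the error in that setting?}

\end{document}
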